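# Optimal Bayesian Regret for Unsupervised Sequential Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson Sampling is a Bayesian algorithm, so it is natural to compare it with the best policy for its own prior. In this paper, we make this comparison for the Unsupervised Sequential Selection (USS) problem. In USS, a learner decides how far to go in a cascade of costly classifiers and never sees the true label. The optimal arm is learnable under the Weak Dominance (WD) property. For any number of arms and any prior comparable to a Dirichlet distribution conditioned on WD, we show that the optimal Bayesian regret is $\Theta(T^{1/(m+3)})$, whereas exact Thompson Sampling incurs $\Theta(T^{1/(m+2)})$. Here $m$ is the smallest Dirichlet weight of the hidden event that one arm is right and a later arm is wrong. The existing algorithms USS-TS and USS-UCB incur $\Omega(\sqrt T)$. We attain the optimal rate with a simple algorithm based on pairwise disagreement counts, and we show that no policy is optimal for two different values of $m$.

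## 1 Introduction

A sequential decision-making policy can be judged on a fixed instance, on the worst instance, or on average over a prior. The last criterion is the Bayesian regret. For multi-armed bandits with smooth priors, its optimal order over $T$ rounds is $\ln^2T$ (Lai, 1987; Atsidakou et al., 2023). Thompson Sampling (TS) has strong guarantees in this setting (Bubeck and Liu, 2013; Russo and Van Roy, 2014). With independent arms, it makes at most twice as many sub-optimal selections in expectation as any other policy (Guha and Munagala, 2014; Sellke and Valiant, 2026). In structured problems, TS can lose a factor that grows with the dimension or as the prior degenerates (Russo and Van Roy, 2018; Baek et al., 2026).

In medical diagnosis and crowd-sourcing, the learner may never see a loss. Hanawal et al. (2017) model this by a cascade of tests whose outputs can be compared with each other but not with the truth. This is the USS problem. Under the WD property, Verma et al. (2019) give the algorithm USS-UCB, and Verma et al. (2020) give USS-TS, which keeps a Beta posterior for each disagreement probability. These works study frequentist regret only.

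We ask what the optimal Bayesian regret of USS is, and whether TS attains it. The answer differs from that for bandits because the two kinds of mistakes have different prices. Suppose that two arms disagree with probability close to the difference of their costs. Wrongly stopping at the earlier arm then costs almost nothing, while wrongly continuing to the later arm can cost a constant. TS makes both mistakes equally often.

We use several known ideas. Our confidence widths follow Lai (1987, 1988) and Audibert and Bubeck (2009). Combining confidence bounds with the symmetry between a posterior sample and the truth is due to Russo and Van Roy (2014) and Bubeck and Liu (2013). The closest classical problem is testing the sign of a normal mean at a fixed cost per observation (Chernoff, 1965). Its cube-root scaling corresponds to the limit $m\to0$ of our rate. Our contributions are the following:

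- We give an algorithm named USS-Tol with Bayesian regret $O(T^{1/(m+3)})$. It has logarithmic regret on every WD instance without exact ties. With no knowledge of the prior, its Bayesian regret is $O(T^{1/3})$.
- We prove a matching lower bound that holds for all our priors simultaneously. It also determines the price of tuning a policy to the wrong prior.
- We show that TS with the correct prior and the exact posterior has Bayesian regret $\Theta(T^{1/(m+2)})$. Its number of mistakes is order-optimal, but its regret exceeds the optimum by a power of $T$. USS-TS and USS-UCB have a larger exponent still.

## 2 Problem Setting

There are $K\ge2$ arms with known cumulative costs $C_1<\dots<C_K$. We assume $C_K-C_1<1$, as in all the experiments of Verma et al. (2020). An instance is a distribution $Q$ of $(Y,Y^1,\dots,Y^K)$ on $\{0,1\}^{K+1}$, where $Y$ is the hidden label and $Y^i$ is the output of arm $i$.

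In round $t$, the learner selects an arm $I_t$ using the history $\mathcal H_t$ and its own randomness. A fresh vector is then drawn from $Q$, and the learner observes $Y_t^1,\dots,Y_t^{I_t}$.

Let $\gamma_i=Q\{Y^i\ne Y\}$ and $L_i=\gamma_i+C_i$. The optimal arm $i^\star$ is the largest minimizer of $L_i$. The gaps $\Delta_i=L_i-L_{i^\star}$ lie in $[0,2]$. For a prior $\Pi$ on instances, the regret, the Bayesian regret and the Bayesian number of mistakes are
$$
\mathfrak R_T(Q)=\mathbb E_Q\sum_{t=1}^T\Delta_{I_t},\qquad \mathrm{BR}_T=\int\mathfrak R_T(Q)\,d\Pi,\qquad \mathrm{BM}_T=\int\sum_{t=1}^T\mathbb P_Q\{I_t\ne i^\star\}\,d\Pi .
$$
A policy may depend on $T$ and $\Pi$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that may depend on $K$, the costs, the prior, and the parameter $\mu$ of Section 4. They never depend on $T$, the policy, or the tolerance $\varepsilon$.

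## 3 Conditions on Instances and Priors

For $i<j$, define
$$
C_{ij}=C_j-C_i,\qquad p_{ij}=Q\{Y^i\ne Y^j\},\qquad x_{ij}=p_{ij}-C_{ij},\qquad a_{ij}=Q\{Y^i=Y\ne Y^j\}.
$$
The quantity $x_{ij}$ is observable, and $a_{ij}$ is not. Proposition 3 of Hanawal et al. (2017) and the triangle inequality give, for $i<j<k$,
$$
L_i-L_j=x_{ij}-2a_{ij},\tag{1}
$$
$$
x_{ik}\le x_{ij}+x_{jk}.\tag{2}
$$

**Definition 1** (Weak Dominance; Verma et al., 2019). An instance satisfies WD if $x_{i^\star j}<0$ for all $j>i^\star$. The set of such instances is $\mathcal P_{\mathrm{WD}}$.

Let $q$ be the distribution of $(Y^1,\dots,Y^K)$. By (1), $x_{ii^\star}\ge\Delta_i\ge0$ for $i<i^\star$. Hence, as in Lemma 1 of Verma et al. (2020), WD implies
$$
i^\star=b(q):=\min\{i: x_{ij}<0\text{ for all }j>i\}.\tag{3}
$$

**Definition 2** (Regular Prior). Let $\alpha$ assign a positive weight to each point of $\{0,1\}^{K+1}$. A prior $\Pi$ on $\mathcal P_{\mathrm{WD}}$ is *regular* if, on that set, its density with respect to $\mathrm{Dirichlet}(\alpha)$ lies between two positive constants. Its *index* is $m=\min_{i<j}m_{ij}$, where $m_{ij}$ is the total weight of the points with $y^i=y\ne y^j$.

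For example, the uniform distribution on $\mathcal P_{\mathrm{WD}}$ has index $2^{K-1}$. The symmetric Dirichlet distribution of total weight $2$ gives each $p_{ij}$ the $\mathrm{Beta}(1,1)$ law used by USS-TS. Conditioning it on WD gives a regular prior of index $1/2$.

For an arm $b$ and $s\in\{0,1\}^K$, let $h_b(s)=Q\{Y\ne s_b\mid(Y^1,\dots,Y^K)=s\}$. Then
$$
\gamma_b=\sum_sq(s)h_b(s),\qquad a_{kb}=\sum_{s:\,s_k\ne s_b}q(s)h_b(s)\le\gamma_b\quad(k<b).\tag{4}
$$

**Fact 1** (Dirichlet aggregation). Under $\mathrm{Dirichlet}(\alpha)$, the vector $q$ is Dirichlet. For fixed $b$, the variables $h_b(s)\sim\mathrm{Beta}(\alpha(1-s_b,s),\alpha(s_b,s))$ are independent of each other and of $q$. Also, $p_{ij}$ and $a_{ij}/p_{ij}$ are independent Beta variables, and the first parameter of the latter is $m_{ij}$.

**Fact 2** (Harris, 1960). If two events are both increasing, or both decreasing, in a family of independent real random variables, then their correlation is non-negative.

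### 3.1 Prior Mass near a Tie

Throughout this subsection, $\Pi$ is regular with index $m$. We first show that $\Pi$ is thin on one side of the boundary $x_{ij}=0$.

**Lemma 1.** For $i<j$, $y>0$ and $0\le\mu\le m$,
$$
\Pi\{|x_{ij}|\le y\}\lesssim y,\qquad \Pi\{i^\star=j,\ x_{ij}\le y\}\lesssim y^{\mu+1}.
$$

*Proof.* It suffices to treat small $y$ under $\mathrm{Dirichlet}(\alpha)$. The density of $p_{ij}$ is bounded near $C_{ij}\in(0,1)$, which gives the first bound. On the second event, (1) gives $0\le2a_{ij}\le x_{ij}\le y$. Thus $p_{ij}\in[C_{ij},C_{ij}+y]$ and $a_{ij}/p_{ij}\le y/(2C_{ij})$. By Fact 1, these events are independent, with probabilities $O(y)$ and $O(y^{m_{ij}})$. ∎

The next lemma shows that every pair of arms has a piece of boundary on which these estimates are attained.

**Lemma 2.** There are $0<\delta\le\eta$, depending only on the costs, with the following property. For every $i<j$, there is a family of output distributions
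$$
\{u+xv:\ u\in U,\ |x|\le\delta\},
$$
also depending only on the costs, with all entries at least $\eta$ and with $x_{ij}(u+xv)=x$. Here $v$ moves unit mass from the all-zero pattern to the pattern whose only one is at position $j$. Further, there are sets $\mathcal P^-,\mathcal P^+\subset\mathcal P_{\mathrm{WD}}$ of instances with outputs in this family such that:

1. On $\mathcal P^-$, we have $x<0$, $i^\star=i$, and $\Delta_k\ge\eta$ for all $k\ne i$.
2. On $\mathcal P^+$, we have $x>0$, $i^\star=j$, and $\Delta_i\ge x/2$.
3. For every measurable $f\ge0$, with $du$ the uniform probability on $U$,
$$
\int_{\mathcal P^-}f(q)\,d\Pi\gtrsim\int_0^\delta\!\!\int_Uf(u-xv)\,du\,dx,\qquad
\int_{\mathcal P^+}f(q)\,d\Pi\gtrsim\int_0^\delta\!\!\int_Uf(u+xv)\,x^{m_{ij}}\,du\,dx .
$$

*Proof.* Let arms $j,\dots,K$ output a common bit $D$, and let the arms before $i$ output $1-D$. Let arms $i,\dots,j-1$ output a common bit that differs from $D$ with probability $C_{ij}$. Then $x_{ij}=0$, and the other arms compare with $i$ and $j$ as follows:

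| Arm $k$ | Against $i$ | Against $j$ |
|---|---|---|
| $k<i$ | $x_{ki}=1-C_{kj}>0$ | $x_{kj}=1-C_{kj}>0$ |
| $i<k<j$ | $x_{ik}=-C_{ik}<0$ | $x_{kj}=C_{ik}>0$ |
| $k>j$ | $x_{ik}=-C_{jk}<0$ | $x_{jk}=-C_{jk}<0$ |

Mix in a small amount of a full-support distribution with $p_{ij}=C_{ij}$. Let $U$ be a small closed ball around the result inside the hyperplane $\{x_{ij}=0\}$ of the simplex. By continuity, we can choose $\delta\le\eta\le\frac12\min_kC_{k,k+1}$ so that the following hold throughout the family:

- all entries are at least $\eta$;
- the positive quantities in the table are at least $3\eta$;
- the negative quantities in the table stay negative.

As there are finitely many pairs, the same $\delta$ and $\eta$ serve for all of them.

Let $b\in\{i,j\}$ and suppose $h_b(s)\le\eta$ for all $s$. Then $\gamma_b\le\eta$. For $k>b$, we get $L_k-L_b\ge C_{bk}-\eta\ge\eta$. For $k<b$ with $k\ne i$, (1) and (4) give $L_k-L_b\ge3\eta-2\eta=\eta$.

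Define $\mathcal P^-$ by $x<0$ and $h_i\le\eta$. Define $\mathcal P^+$ by $x>0$, $h_j\le\eta$, and $h_j(s)\le x/4$ whenever $s_i\ne s_j$. On $\mathcal P^+$ we have $a_{ij}\le x/4$, so $L_i-L_j\ge x/2$. This proves parts 1 and 2. WD holds on both sets by the table and the sign of $x$.

For part 3, the Dirichlet density of $q$ is bounded below on the family. By Fact 1, the constraints defining $\mathcal P^-$ have a fixed positive probability given $q$. Those defining $\mathcal P^+$ have probability $\gtrsim\prod_{s:s_i\ne s_j}x^{\alpha(s_i,s)}=x^{m_{ij}}$. ∎

Finally, going beyond the optimal arm costs a constant on average, whatever the observable distribution is.

**Lemma 3.** There is $\kappa>0$ such that $\mathbb E_\Pi[\Delta_j\mid q]\ge\kappa$ for $\Pi$-almost every $q$ and all $j>b(q)$.

*Proof.* Fix $q$ and let $b=b(q)$. By (1), every arm after $b$ is strictly worse than $b$. Together with (3), this shows that WD holds if and only if $2a_{kb}\le x_{kb}$ for all $k<b$. By (4), this event is decreasing in $(h_b(s))_s$.

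The event $G=\{h_b\le\eta\}$ is also decreasing. Its Dirichlet probability is bounded below uniformly in $q$. By Facts 1 and 2, conditioning on WD does not reduce this probability. Passing to $\Pi$ changes it by a bounded factor. On $G$, we have $\Delta_j\ge C_{bj}-\eta\ge\eta$, and elsewhere $\Delta_j\ge0$. ∎

## 4 Tolerance based Algorithm for USS

### 4.1 Algorithm: USS-Tol

The algorithm gives up on a later arm once that arm can no longer be better by more than a small tolerance. Its inputs are $\varepsilon\in(0,1]$ and $\mu\ge0$. Set $r=\mu+3$ and
$$
\tau_{ij}=2(j-i)^2\varepsilon,\qquad w(n)=\sqrt{\frac rn\ln_+\frac1{n\varepsilon^2}},
$$
where $\ln_+=\max\{\ln,0\}$. The pair $(i,j)$ is compared in every round with $I_t\ge j$. Let $\hat p_{ij}(n)$ be the fraction of disagreements in its first $n$ comparisons. The pair is *open* at count $n$ if $n=0$ or
$$
\hat p_{ij}(n)+w(n)\ge C_{ij}+\tau_{ij},
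$$
and it is *closed* otherwise.

> **USS-Tol$(\varepsilon,\mu)$.** In each round $t$:
>
> 1. Mark each pair open or closed at its current count.
> 2. Let $b$ be the first arm such that $(b,j)$ is closed for all $j>b$. Arm $K$ always qualifies.
> 3. If every $i<b$ has an open pair $(i,j)$ with $j\le b$, select $I_t=b$. Otherwise select $I_t=K$.
> 4. Update the counts of all pairs $i<j\le I_t$.

A round takes $O(K^2)$ operations. Step 2 is the one-sided test of Verma et al. (2020) with shifted thresholds. Falling back on arm $K$ is borrowed from USS-UCB. The tolerances are strictly superadditive, so a fallback can only be caused by an estimation error.

### 4.2 Analysis

The arm is selected before the outputs of the round are drawn. Hence, under any policy and given $Q$, the successive comparisons of a pair are i.i.d. $\mathrm{Bernoulli}(p_{ij})$. We extend them to an infinite sequence by independent copies.

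**Definition 3.** Let $z_{ij}=|x_{ij}-\tau_{ij}|$. A pair is *misleading* at count $n$ if $z_{ij}\ge\varepsilon$ and it is either open with $x_{ij}<\tau_{ij}$, or closed with $x_{ij}>\tau_{ij}$. Let $W_{ij}$ be the number of counts at which it is misleading, and let $W=\sum_{i<j}W_{ij}$. Let $F_{ij}$ be the event that it is closed at some count.

**Fact 3** (Hoeffding, 1963). If $S_n$ is a sum of $n$ i.i.d. $\mathrm{Bernoulli}(p)$ variables and $y>0$, then $\mathbb P\{\max_{n\le N}(np-S_n)\ge y\}\le e^{-2y^2/N}$. The same holds for $S_n-np$.

The next two lemmas hold for every policy.

**Lemma 4.** If $z=z_{ij}\ge\varepsilon$, then $\mathbb E_QW_{ij}\lesssim1+z^{-2}\ln(ez/\varepsilon)$. If also $x_{ij}>\tau_{ij}$, then $\mathbb P_Q(F_{ij})\lesssim(\varepsilon/z)^r$.

*Proof.* Let $n\ge8rz^{-2}\ln(ez/\varepsilon)$. Then $n\ge z^{-2}$, so $w(n)^2\le2r\ln(z/\varepsilon)/n\le z^2/4$. A misleading count then requires $|\hat p_{ij}(n)-p_{ij}|\ge z/2$, which has probability at most $2e^{-nz^2/2}$. These probabilities sum to at most $4/z^2$, which gives the first claim.

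For the second claim, being closed at $n$ means $p_{ij}-\hat p_{ij}(n)>z+w(n)$. Let $N$ be a power of two. As $w$ is non-increasing, Fact 3 bounds the probability of being closed at some $n\in(N/2,N]$ by
$$
e^{-N(z+w(N))^2/2}\le(N\varepsilon^2)^{r/2}e^{-Nz^2/2}=(\varepsilon/z)^r\,(Nz^2)^{r/2}e^{-Nz^2/2}.
$$
The sum of $(Nz^2)^{r/2}e^{-Nz^2/2}$ over $N=1,2,4,\dots$ is bounded in terms of $r$ alone. ∎

**Lemma 5.** Let the prior satisfy the two bounds of Lemma 1 with exponent $\mu$. Then $\mathbb EW\lesssim1/\varepsilon$, and for $i<j$ and $\nu\in\{0,1\}$,
$$
\mathbb E\left[x_{ij}^\nu\,\mathbb 1\{i^\star=j\}\,\mathbb 1_{F_{ij}}\right]\lesssim\varepsilon^{\mu+1+\nu}.
$$

*Proof.* Since $\tau_{ij}\le2K^2\varepsilon$, the event $2^k\varepsilon\le z_{ij}<2^{k+1}\varepsilon$ has prior probability $\lesssim2^k\varepsilon$ for $k\ge0$. By Lemma 4,
$$
\mathbb EW_{ij}\lesssim1+\sum_{k\ge0}2^k\varepsilon\,\frac{k+2}{4^k\varepsilon^2}\lesssim\frac1\varepsilon .
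$$
For the second claim, recall that $x_{ij}\ge0$ when $i^\star=j$, and let $y=4K^2\varepsilon$. The region $x_{ij}\le y$ contributes $\lesssim y^{\mu+1+\nu}$. On the region $2^ky<x_{ij}\le2^{k+1}y$, we have $x_{ij}-\tau_{ij}\ge2^k\varepsilon$. By Lemma 4, this region contributes $\lesssim(2^ky)^{\mu+1+\nu}2^{-kr}$. The sum over $k$ converges because $r=\mu+3$. ∎

**Lemma 6.** On every instance in $\mathcal P_{\mathrm{WD}}$, USS-Tol satisfies
$$
\sum_{t=1}^T\Delta_{I_t}\le2W+T\sum_{i<i^\star}x_{ii^\star}\mathbb 1_{F_{ii^\star}} .
$$

*Proof.* If $I_t<i^\star$, then $I_t=b$ and $(b,i^\star)$ is closed. As $\Delta_b\le x_{bi^\star}$, these rounds are covered by the second term.

Now let $I_t>i^\star$. We claim that some pair compared in this round is misleading at its current count. That count then increases, so there are at most $W$ such rounds, each costing at most $2$.

If the condition in Step 3 holds, then some pair $(i^\star,j)$ with $j\le I_t$ is open. It is misleading because $x_{i^\star j}<0$ by WD and $\tau_{i^\star j}\ge2\varepsilon$.

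If the condition fails for some $i<b$, then $I_t=K$ and all pairs are compared. By the minimality of $b$, some pair $(i,k)$ is open, and necessarily $k>b$. The pairs $(i,b)$ and $(b,k)$ are closed. If none of these three pairs were misleading, then
$$
x_{ik}-x_{ib}-x_{bk}>\tau_{ik}-\tau_{ib}-\tau_{bk}-3\varepsilon=4(b-i)(k-b)\varepsilon-3\varepsilon>0,
$$
which contradicts (2). ∎

**Theorem 1** (Problem Dependent Bound). Let $Q\in\mathcal P_{\mathrm{WD}}$ have $x_{ij}\ne0$ for all pairs. Then USS-Tol with $\varepsilon=T^{-1/(\mu+3)}$ has $\mathfrak R_T(Q)=O(\ln T)$.

*Proof.* As $T\to\infty$, each $z_{ij}$ tends to $|x_{ij}|>0$. Lemma 4 gives $\mathbb E_QW=O(\ln T)$ and $T\,\mathbb P_Q(F_{ii^\star})=O(T\varepsilon^r)=O(1)$ for $i<i^\star$. Now apply Lemma 6. ∎

**Theorem 2** (Bayesian Upper Bound). For every regular prior of index $m\ge\mu$ and every $\varepsilon\in(0,1]$, USS-Tol$(\varepsilon,\mu)$ satisfies
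$$
\mathrm{BR}_T\lesssim\varepsilon^{-1}+T\varepsilon^{\mu+2}.
$$

*Proof.* Take expectations in Lemma 6, and apply Lemmas 1 and 5 with $\nu=1$. ∎

Our next result shows that every policy has an effective tolerance, and pays for it as USS-Tol does.

**Theorem 3** (Bayesian Lower Bound). For every policy and horizon $T$, there is a single $\varepsilon\in(0,1]$ such that, for every regular prior, with $m$ its index,
$$
\mathrm{BR}_T\gtrsim\varepsilon^{-1}+T\varepsilon^{m+2},\qquad \mathrm{BM}_T\gtrsim\varepsilon^{-1}+T\varepsilon^{m+1}.
$$
Moreover, $\sup_{Q\in\mathcal P_{\mathrm{WD}}}\mathfrak R_T(Q)\gtrsim T\varepsilon$.

*Proof.* The law of the selected arms depends on $Q$ only through $q$, so we write $\mathbb P_q$ and $\mathbb E_q$. Let $M_i$ be the number of rounds with $I_t\ne i$. Using the family that Lemma 2 gives for the pair $(i,j)$, define
$$
A_{ij}=\int_0^\delta\!\!\int_U\mathbb E_{u-xv}[M_i]\,du\,dx,\qquad \frac1\varepsilon=1+\sum_{i<j}A_{ij}.
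$$
This definition does not involve the prior.

By parts 1 and 3 of Lemma 2, both $\mathrm{BR}_T$ and $\mathrm{BM}_T$ are $\gtrsim A_{ij}$. Both are also $\gtrsim1$, because $I_1$ is independent of $Q$ and is wrong on all of $\mathcal P^-$ or on all of $\mathcal P^+$. Hence both are $\gtrsim1/\varepsilon$.

Let $\theta=\min\{\delta/2,\eta/256\}$. If $T\varepsilon^2<8/\theta$, then $T\varepsilon\lesssim1/\varepsilon$, and all three claims follow. So assume $T\varepsilon^2\ge8/\theta$. Choose a pair with $m_{ij}=m$, and set $z=\theta\varepsilon$.

For $x\in[z,2z]$, let $q^\pm=u\pm xv$. These distributions agree on the first $j-1$ arms, and
$$
\mathrm{KL}(q^-,q^+)\le\sum_s\frac{(q^-(s)-q^+(s))^2}{q^+(s)}\le\frac{8x^2}\eta .
$$
At most $M_i$ rounds have $I_t\ge j$. By the chain rule, the divergence between the laws of the two histories is at most $8x^2\,\mathbb E_{q^-}[M_i]/\eta$. The inequalities of Markov and Pinsker give
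$$
\mathbb P_{q^+}\{M_i\ge T/2\}\le\frac{2\,\mathbb E_{q^-}[M_i]}T+4z\sqrt{\frac{\mathbb E_{q^-}[M_i]}\eta}.
$$
Average over $u\in U$ and $x\in[z,2z]$. The average of $\mathbb E_{q^-}[M_i]$ is at most $A_{ij}/z\le1/(\theta\varepsilon^2)$. By Jensen's inequality, the average of the right side is at most
$$
\frac2{\theta T\varepsilon^2}+4\sqrt{\theta/\eta}\le\frac12 .
$$
Thus the expected number of selections of arm $i$ under $q^+$ is at least $T/4$ on average. On $\mathcal P^+$, each of them is a mistake that costs at least $z/2$. Part 3 of Lemma 2 now gives $\mathrm{BM}_T\gtrsim Tz^{m+1}$ and $\mathrm{BR}_T\gtrsim Tz^{m+2}$. Also, some instance in $\mathcal P^+$ has regret at least $Tz/8$. ∎

**Corollary 1.**

1. For a regular prior of index $m$, the optimal Bayesian regret is $\Theta(T^{1/(m+3)})$. It is attained by USS-Tol$(T^{-1/(m+3)},m)$.
2. USS-Tol$(T^{-1/3},0)$ has Bayesian regret $O(T^{1/3})$ under every regular prior.
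3. A policy with Bayesian regret $O(T^\beta)$ under some regular prior has Bayesian regret $\Omega(T^{1-(m'+2)\beta})$ under every regular prior of index $m'$. In particular, no policy is order-optimal for two regular priors of different indices.

*Proof.* Parts 1 and 2 follow from Theorems 2 and 3, since $\varepsilon^{-1}+T\varepsilon^k\ge T^{1/(k+1)}$ for all $\varepsilon,k>0$. In part 3, the first prior forces $\varepsilon=\Omega(T^{-\beta})$ in Theorem 3, and the same $\varepsilon$ applies to the second prior. For $\beta=1/(m+3)$ and $m'<m$, we have $1-(m'+2)\beta>1/(m'+3)$. ∎

**Discussion on optimality of USS-Tol:** The upper and lower bounds match up to constants at every tolerance. The horizon need not be known, since restarting on epochs of doubling length changes the Bayesian rates only by a constant factor. Letting $m\to0$ shows that no exponent below $1/3$ holds for all regular priors. A small Bayesian regret does have a price: by Theorem 3, the product of the Bayesian regret and the worst-case regret of any policy is $\Omega(T)$.

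## 5 Thompson Sampling for USS

Exact TS draws an instance from the posterior given $\mathcal H_t$ and selects the optimal arm of that instance. It uses the correct prior, the WD constraint, and all side observations in the cascade.

**Theorem 4.** For every regular prior of index $m$, exact TS satisfies
$$
\mathrm{BR}_T=\Theta\big(T^{1/(m+2)}\big),\qquad\mathrm{BM}_T=\Theta\big(T^{1/(m+2)}\big).
$$
No policy has a smaller order of $\mathrm{BM}_T$.

*Proof.* Given $\mathcal H_t$, the arms $I_t$ and $i^\star$ are independent and identically distributed. Hence
$$
\mathrm{BM}_T=2\sum_{t=1}^T\mathbb P\{I_t>i^\star\}.\tag{5}
$$

*Upper bound.* For the analysis only, mark pairs as open or closed with $\mu=m$ and $\varepsilon=T^{-1/(m+2)}$. Consider a round with $i^\star=i<j=I_t$. If $(i,j)$ is open, then it is misleading by WD, and its count increases. There are at most $W$ such rounds. Otherwise the pair is closed, which is an $\mathcal H_t$-measurable event. Therefore
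$$
\mathbb P\{I_t=j,\ (i,j)\text{ closed in round }t\}=\mathbb P\{i^\star=j,\ (i,j)\text{ closed in round }t\}\le\mathbb P\{i^\star=j,\ F_{ij}\}.
$$
By (5) and Lemma 5 with $\nu=0$,
$$
\mathrm{BR}_T\le2\,\mathrm{BM}_T\lesssim\varepsilon^{-1}+T\varepsilon^{m+1}=2T^{1/(m+2)}.
$$

*Lower bound.* Theorem 3 gives $\mathrm{BM}_T\gtrsim T^{1/(m+2)}$ for every policy. Given $q$, the arm $I_t$ is independent of $Q$, and $i^\star=b(q)$ by (3). Lemma 3 and (5) then give
$$
\mathrm{BR}_T\ge\sum_{t=1}^T\mathbb E\big[\Delta_{I_t}\mathbb 1\{I_t>i^\star\}\big]\ge\kappa\sum_{t=1}^T\mathbb P\{I_t>i^\star\}=\frac\kappa2\,\mathrm{BM}_T.\qquad∎
$$

**Remark 1.** For $K=2$, TS becomes order-optimal when it is given a suitably wrong prior. Let $\Pi'$ have density proportional to $\max\{\Delta_1,\Delta_2\}$ with respect to $\Pi$. For any policy, $\mathrm{BR}_T$ under $\Pi$ is a fixed multiple of $\mathrm{BM}_T$ under $\Pi'$. As $\Delta_1\le x_{12}$ when $i^\star=2$, the prior $\Pi'$ satisfies the bounds of Lemma 1 with $\mu=m+1$. The upper bound above uses only these bounds and WD. So TS run with $\Pi'$ has Bayesian regret $O(T^{1/(m+3)})$ under $\Pi$.

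The existing algorithms gain nothing from the index of the prior.

**Proposition 1.** Under every regular prior, USS-TS has $\mathrm{BR}_T=\Omega(\sqrt T)$. USS-UCB, with bonus $\sqrt{a\ln t/n}$ for any fixed $a>1/2$, has $\mathrm{BR}_T=\Omega(\sqrt{T\ln T})$.

The proof is in the supplementary material. The following table collects the Bayesian regret rates.

| Prior on $\mathcal P_{\mathrm{WD}}$ | Optimal (USS-Tol) | Exact TS | USS-TS, USS-UCB |
|---|---|---|---|
| Regular, index $m$ | $\Theta(T^{1/(m+3)})$ | $\Theta(T^{1/(m+2)})$ | $\Omega(T^{1/2})$ |
| Symmetric Dirichlet of weight $2$, any $K$ | $\Theta(T^{2/7})$ | $\Theta(T^{2/5})$ | $\Omega(T^{1/2})$ |
| Uniform, $K=2$ | $\Theta(T^{1/5})$ | $\Theta(T^{1/4})$ | $\Omega(T^{1/2})$ |
| Uniform, $K=3$ | $\Theta(T^{1/7})$ | $\Theta(T^{1/6})$ | $\Omega(T^{1/2})$ |

## 6 Conclusion

We determined the optimal Bayesian regret of USS under regular priors, and that of exact Thompson Sampling, up to constant factors. Both exponents are set by the prior weight of an event that the learner never observes. TS balances stopping too early against stopping too late, and this costs a power of the horizon. We did not optimize the dependence of the constants on $K$. Finding the leading constants, and extending the reweighting of Remark 1 to more than two arms, are left open.

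## Supplementary Material

### A. Proof of Proposition 1

Apply Lemma 2 to the pair $(1,2)$, and write $c=C_{12}$ and $p=p_{12}$. For $z_T\le\delta$, the instances of $\mathcal P^-$ with $c-z_T\le p<c$ have prior mass $\gtrsim z_T$. On them, every round with $I_t>1$ costs at least $\eta$. It suffices to show that the expected number of such rounds is $\Omega(T)$, uniformly on these instances, for a suitable $z_T$. Let $S_n$ be the number of disagreements in the first $n$ comparisons of the pair, and let $T$ be large.

**USS-UCB.** Choose $\lambda\in(0,\sqrt a)$ with $2(\sqrt a-\lambda)^2>1$, and set $z_T=\lambda\sqrt{\ln T/T}$. The algorithm selects arm $K$ in round 1. Afterwards, it selects arm 1 only if $S_n/n+\sqrt{a\ln t/n}<c$ at the current count $n$. If it first selects arm 1 in round $t\le T$, then $n=t-1$. Since $z_T\le\lambda\sqrt{\ln(n+1)/n}$, we get
$$
S_n/n<p-(\sqrt a-\lambda)\sqrt{\ln(n+1)/n}.\tag{6}
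$$
By Fact 3, (6) has probability at most $(n+1)^{-2(\sqrt a-\lambda)^2}$, which is summable. So there is a constant $n_0$ such that, with probability at least $1/2$, (6) fails for all $n_0<n\le T$. It fails for all $n\le n_0$ if the first $n_0$ comparisons are disagreements. Both events are increasing. By Fact 2, arm 1 is never selected with probability at least $p^{n_0}/2\ge(c/2)^{n_0}/2$.

**USS-TS.** Set $z_T=T^{-1/2}$. At count $n$, the algorithm goes beyond arm 1 with conditional probability at least
$$
g_n=\mathbb P\{\mathrm{Beta}(S_n+1,\,n-S_n+1)\ge c\}.
$$
We have $g_0=1-c$. We claim that, for $n\ge1$ and $\zeta\ge1$,
$$
S_n\ge nc-\zeta\sqrt n\quad\Longrightarrow\quad g_n\ge\frac{1-c}8\exp\left(-\frac{8\zeta^2}{c(1-c)}\right).\tag{7}
$$
As $g_n$ increases with $S_n$, we may replace $S_n$ by $S=\min\{S_n,\lfloor nc\rfloor\}$. Then $0\le c-S/n\le\zeta/\sqrt n$. The Beta density at $y$ equals
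$$
(n+1)\,\mathbb P\{\mathrm{Bin}(n,S/n)=S\}\,e^{-n\,d(S/n,\,y)},
$$
where $d$ is the Bernoulli KL divergence. The binomial probability is the largest atom of its distribution, so it is at least $1/(4\sqrt n)$ by Chebyshev's inequality. For $y\in[c,\,c+(1-c)/(2\sqrt n)]$,
$$
n\,d(S/n,y)\le\frac{n(y-S/n)^2}{y(1-y)}\le\frac{8\zeta^2}{c(1-c)}.
$$
Integrating over this interval proves (7).

Let $N=2^\ell\le T$ and $\zeta_k^2=\ln(4(\ell-k)^2)$ for $0\le k<\ell$. Call a count $n\in[2^k,2^{k+1})$ *good* if $S_n\ge np-\zeta_k\sqrt n$, and call $n=0$ good. By Fact 3, all counts below $N$ are good with probability at least $1-\sum_ke^{-\zeta_k^2}\ge1/2$.

Since $nc-np\le\sqrt n$, a good count satisfies the hypothesis of (7) with $\zeta=2\zeta_k$. So $1/g_n\le B(\ell-k)^B$ for a constant $B=B(c)$. The expected number of rounds spent at good counts below $N$ is therefore at most
$$
\frac1{1-c}+\sum_{k<\ell}2^kB(\ell-k)^B\le B'N,
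$$
where $B'\ge1$ depends only on $c$. Take the largest $\ell$ with $4B'N\le T$. By Markov's inequality and a union bound, the count reaches $N$ within $T$ rounds with probability at least $1/4$. On this event, at least $N\ge T/(8B')$ rounds have $I_t>1$. ∎

**Remark 2.** For each large $T$, this proof gives WD instances on which both algorithms have regret $\Omega(T)$. This already happens for $K=2$, where the transitivity assumption of Verma et al. (2020) is automatic. Hence the $\tilde O(T^{2/3})$ problem independent bounds stated for these algorithms cannot hold uniformly over $\mathcal P_{\mathrm{WD}}$. The derivation for USS-TS charges an arm $j>i^\star$ with small $|x_{i^\star j}|$ as if its gap were small too, which fails on $\mathcal P^-$. None of our results uses those bounds.
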